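# Reinforcement Learning in Metric Spaces with Adversarial Rewards: Optimal Rates for All $d\ge1$, Polynomial in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon reinforcement learning on a metric state-action space, with unknown transitions that are Lipschitz in the Wasserstein distance. For fixed rewards, Domingues et al. (2021a) bound the regret of Kernel-UCBVI by $\widetilde O\big((H^3+HL_1)K^{2d/(2d+1)}\big)$. Here $K$ is the number of episodes, $H$ the horizon, $d$ the covering dimension and $L_1$ the Lipschitz constant of the optimal $Q$-functions. We obtain the optimal exponent $(d+1)/(d+2)$ even when an adversary changes the rewards in every episode, with bandit feedback and i.i.d. initial states.

For $d\ge2$, a polynomial-time algorithm has regret $\widetilde O\big((H^3+HL_1)K^{(d+1)/(d+2)}\big)$ with high probability against an adaptive adversary. A variant also covers fixed rewards with arbitrary initial states. For $1\le d<2$, a second algorithm attains the optimal exponent in expectation against an oblivious adversary, again with a factor polynomial in $H$ and $L_1$.

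## 1. Introduction

A reinforcement learning (RL) agent must collect rewards while it discovers how its actions move the state. Its regret is the reward it loses compared with the best policy. In a finite Markov decision process (MDP), regret of order $\sqrt K$ is attainable whether the rewards are fixed or chosen by an adversary.

In a continuous MDP, a standard assumption is that nearby state-action pairs have close rewards and close next-state distributions in the Wasserstein distance. This allows deterministic dynamics. Existing analyses rely on one fixed Lipschitz function, the optimal $Q$-function, and they do not apply when rewards change arbitrarily. Nor can one simply run an algorithm for finite adversarial MDPs on a grid. Two points of one cell may lead to different cells with probability one, so the sequence of cells need not be close to Markov on any grid.

We show that adversarial rewards nevertheless leave the optimal regret exponent unchanged for every $d\ge1$, and cost only polynomial factors in $H$ and $L_1$.

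**Related work.** Our starting point is Theorem 1 of Domingues et al. (2021a). For fixed rewards, the optimal exponent is attained by Q-learning on a discretization (Song and Sun, 2019; Sinclair et al., 2019). Model-based bounds were improved by Sinclair et al. (2020), and for smoothing kernels by Long et al. (2026). The latter obtain $\widetilde O(H^{(d+3)/(d+2)}K^{(d+d_{\mathcal X})/(d+d_{\mathcal X}+1)})$ for contracting dynamics, where $d_{\mathcal X}$ is the state dimension. Domingues et al. (2021b) allow the MDP to drift, but need its total variation over time to be sublinear.

Adversarial rewards with unknown transitions have been studied in finite MDPs by Neu et al. (2012), Rosenberg and Mansour (2019) and Jin et al. (2020). The dependence on the number of states was settled recently (Kulkarni et al., 2026; Li and Tsuchiya, 2026; Zhang, 2026). Liu et al. (2026) treat linear MDPs. Adversarial Lipschitz bandits go back to Kleinberg (2004). None of these results covers Wasserstein-Lipschitz dynamics.

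We borrow several ideas:

- Exponential weights on the Lagrangian of an MDP is used with a simulator by Jin and Sidford (2020).
- Lemma 2(i) is a standard multiscale transport bound (see Weed and Bach, 2019). Our tracking routine adds a transport cost to kernel herding (Chen et al., 2010).
- Replacing unknown probabilities by further samples is the idea of geometric resampling (Neu and Bartók, 2013). Kulkarni et al. (2026) also delay feedback deliberately.
- Section 5 builds on lazy perturbed leaders (Kalai and Vempala, 2005), their optimistic and Gaussian forms (Neu et al., 2012; Abernethy et al., 2014), and the enforcement of constraints by a distance penalty (Cutkosky and Orabona, 2018).

**Contributions.** **(1)** For $d\ge2$, we obtain the optimal exponent against adaptive adversaries, with the same prefactor as Kernel-UCBVI (Theorems 1 and 2). **(2)** We obtain the optimal exponent for $1\le d<2$, where the first method stalls at $K^{3/4}$ (Theorem 3). **(3)** We show how to realize a target state-action distribution under unknown dynamics, at a cost polynomial in $H$ (Lemmas 3 and 4).

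## 2. Setting

**Notation.** Let $[j]=\{1,\dots,j\}$ and $\nu f=\int f\,d\nu$. Write $\mathcal U=\mathcal X\times\mathcal A$ for the state-action space and $\nu^{\mathcal X}$ for the state marginal of a law $\nu$ on $\mathcal U$. The law of $(x,a)$ with $x\sim\mu$ and $a\sim\pi(\cdot|x)$ is $\mu\otimes\pi$. Functions on $\mathcal X$ are also viewed as functions on $\mathcal U$.

**Markov decision processes.** The transition kernels $P_1,\dots,P_H$ are fixed and unknown. Episode $k$ proceeds as follows.

1. The agent chooses a randomized Markov policy $\pi_k$.
2. The adversary chooses reward distributions on $[0,1]$, with means $r_h^k(u)$.
3. The initial state and the trajectory $u_h^k=(x_h^k,a_h^k)$ are generated.
4. Given the trajectory, rewards $R_h^k$ are drawn independently from the distributions at $u_h^k$. The agent sees only the trajectory and these rewards.

An *adaptive* adversary may use the whole past and $\pi_k$. An *oblivious* one fixes all its choices in advance.

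**Learning problem.** Let $V_1^{k,\pi}$ be the value of $\pi$ under $r^k$. Let $V_1^*$ be the optimal value under the average reward $K^{-1}\sum_kr^k$. The regret is
$$\mathcal R(K)=\sum_{k=1}^K\Big(V_1^*(x_1^k)-V_1^{k,\pi_k}(x_1^k)\Big).$$
For fixed rewards, this is the regret of Domingues et al. (2021a). The first two assumptions are theirs, imposed on each episode.

**Assumption 1.** The metric $\rho=\rho_{\mathcal X}+\rho_{\mathcal A}$ on $\mathcal U$ is known and has finite covering numbers.

**Assumption 2.** For known $\lambda_r,\lambda_p>0$, every $r_h^k$ is $\lambda_r$-Lipschitz, and $P_hf$ is $\lambda_p$-Lipschitz for every bounded $1$-Lipschitz $f$ on $\mathcal X$.

**Assumption 3.** Each initial state is drawn from an unknown law $\mu_1$, independently of the past.

Under Assumption 3, $K\mu_1V_1^*$ is the total value of the best policy in hindsight. Rewards and initial states cannot both be arbitrary:

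**Example 1.** Take $H=1$, two states that alternate as the initial state, and $r_1^k(x,a)=\mathbb 1\{x\ne x_1^k\}$. For even $K$, every agent has regret $K/2$.

Let $L_h=\sum_{i=0}^{H-h}\lambda_r\lambda_p^i$ and $L=L_1$. On both $\mathcal U$ and $\mathcal X$, define the truncated metric
$$c_h=\min(L_h\rho,\;H-h+1).$$
Let $\mathcal F_h$ be the set of functions that are $1$-Lipschitz for $c_h$, and let $W_h(\nu,\nu')=\sup_{f\in\mathcal F_h}(\nu f-\nu'f)$.

**Lemma 1.** If $V\in\mathcal F_{h+1}$ is a function of the state, then $P_hV$ and $r_h^k+P_hV$ belong to $\mathcal F_h$.

*Proof.* Their Lipschitz constants are at most $\lambda_r+\lambda_pL_{h+1}=L_h$. Their oscillations are at most $1+(H-h)$. ∎

## 3. Algorithm

Our first algorithm, Transport-Hedge, keeps a target distribution on a cover of $\mathcal U$ for each step. The targets need not be consistent with the dynamics. Optimal transport matches them to the states that actually occur, and the dual potentials serve as value functions.

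### 3.1 Kernel Function

Fix $\sigma>0$. Let $\sigma_j=2^j\sigma$, and let $J$ be the least $j\ge0$ with $L\sigma_j\ge H$. Let $\mathcal C_j$ be a smallest $\sigma_j$-cover of $\mathcal U$, of size $N_j$. Write $\mathcal C=\mathcal C_0$ and $N=N_0$.

Let $p_0(u)$ be the point of $\mathcal C_0$ nearest to $u$, and $p_{j+1}(u)$ the point of $\mathcal C_{j+1}$ nearest to $p_j(u)$. Ties are broken in a fixed order. Set
$$\zeta_j=\min(2L\sigma_j,H),\qquad \Gamma=\sum_{j=0}^J\zeta_j\sqrt{N_j},\qquad \Gamma'=\sum_{j=0}^J\zeta_jN_j .$$
Note that $\Gamma\ge\zeta_J=H$. We use the kernel
$$\langle\phi(u),\phi(v)\rangle=\frac1\Gamma\sum_{j=0}^J\zeta_j\sqrt{N_j}\;\mathbb 1\{p_j(u)=p_j(v)\}.$$
Its feature map $\phi$ concatenates scaled indicator vectors, so it has nonnegative entries and $\|\phi(u)\|=1$.

For $\delta\in(0,1)$, let $\iota=4\log(20HNK/\delta)$. The symbol $O$ hides absolute constants, and $\lesssim$ also hides powers of $\iota$.

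### 3.2 Tracking a Target

**Track** takes a step $h$, a finitely supported law $\nu$ on $\mathcal U$, and states $x_1,\dots,x_m$. Starting from $S_0=0$, it computes for $i\in[m]$
$$T_i(x)\in\operatorname*{argmax}_{(y,a)\in\operatorname{supp}\nu}\Big\{\frac{\Gamma}{\sqrt m}\langle S_{i-1},\phi(y,a)\rangle-c_h(x,y)\Big\},\qquad S_i=S_{i-1}+\nu\phi-\phi(T_i(x_i)). \tag{1}$$
It returns the rule that, at state $x$, draws $i$ uniformly from $[m]$ and plays the action of $T_i(x)$. If $m=0$, it returns a constant action.

A change of rule at one step changes the state distributions at all later steps. We therefore use a **nested schedule**. Let $\kappa=(H+1)^2$. The *children* of an interval of $\ell$ episodes are the nonempty ranges of positions
$$\big(\lfloor\ell\kappa^{-j-1}\rfloor,\ \lfloor\ell\kappa^{-j}\rfloor\big],\qquad j\ge0 .$$
A root interval has depth $0$ and is split recursively to depth $H$. Intervals of depth $H$ are called *runs*. Let $m(I)$ be the number of episodes of the parent of $I$ that precede $I$.

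The rule for step $h$ is recomputed at the start of each interval $I$ of depth $h$, from the step-$h$ states of those $m(I)$ episodes. The rules for earlier steps are constant on the parent. Hence these states are i.i.d. given the history before the parent, and their law is still the law of $x_h$ during $I$. The whole policy is constant on a run.

### 3.3 Estimators and Optimism

Consider step $h$ in a run of length $\ell$, with pairs, rewards and next states $(u_i,R_i,x_i')_{i\le\ell}$. For $v\in\mathcal U$, let $B_i(v)$ indicate that $u_i$ is the nearest to $v$ among $u_i,u_{i+1},\dots,u_\ell$. Ties are broken by independent uniform labels drawn after the run. Define
$$w_i^\circ(v)=(\ell-i+1)B_i(v),\qquad w_i(v)=w_i^\circ(v)\min\Big(1,\frac{\iota\ell}{\sum_jw_j^\circ(v)}\Big).$$
The weight $w_i^\circ(v)$ has mean one. It depends only on data that the adversary has not seen when it chooses the $i$-th reward.

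**Algorithm 1 (Transport-Hedge).** Set $n=\min(K,\lceil\Gamma\sqrt K\rceil)$, $\eta=1/(H\sqrt{nK\iota})$, $G_h=0$ on $\mathcal C$, and $V_{H+1}=0$. Cut the episodes into blocks of length $n$, the last possibly shorter. Each block is the root of a nested schedule.

1. At the start of a block, set $z_h(u)\propto\exp(\eta G_h(u))$ on $\mathcal C$, for every $h$.
2. At the start of an interval $I$ of depth $h$, let $m=\lfloor m(I)/2\rfloor$.
   - Let $\hat\mu$ be the empirical law of the first $m$ step-$h$ states of the parent. If $m=0$, take $\hat\mu=z_h^{\mathcal X}$.
   - Find a coupling $\gamma_h$ of $x\sim\hat\mu$ and $(y,a)\sim z_h$ that minimizes $\mathbb Ec_h(x,y)$.
   - Find $V_h\in\mathcal F_h$, with values in $[0,H-h+1]$, such that
   $$V_h(y)-V_h(x)=c_h(x,y)\quad\gamma_h\text{-almost surely.}\tag{2}$$
   - Let $\nu_h$ be the law of $(x,a)$ under $\gamma_h$. The rule for step $h$ is the output of Track on $\nu_h$ and the next $m$ states.
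3. At the end of a run, for every $h$ and $(y,a)\in\mathcal C$, add to $G_h(y,a)$ the quantity
$$\hat g_h(y,a)=\sum_x\gamma_h(x|y,a)\sum_{i=1}^\ell w_i(x,a)\Big[R_i+V_{h+1}(x_i')-V_h(x)+c_h\big((x,a),u_i\big)\Big].$$

Kantorovich–Rubinstein duality gives a potential satisfying (2) on the finite supports. We shift its minimum to zero and extend it by $V_h(x)=\min_{x'}\{V_h(x')+c_h(x,x')\}$.

The algorithm solves at most $HK$ finite transport problems. Given the covers and access to $\rho$, its running time is polynomial in $H$, $K$ and $\sum_jN_j$.

## 4. Theoretical Guarantees & Discussion

**Theorem 1.** Under Assumptions 1–3, against any adaptive adversary, Transport-Hedge satisfies with probability at least $1-\delta$
$$\mathcal R(K)\le O\Big(H^2\iota^{3/2}\sqrt\Gamma\,K^{3/4}+L_1HK\sigma\Big).$$

*Proof.* See Appendix C. Section 6 gives a sketch. ∎

We say that $\mathcal U$ has covering dimension at most $d$ if its $s$-covering number is at most $C_0\max(1,s^{-d})$ for all $s>0$. Below, $\widetilde O$ hides the dependence on $C_0$ and $d$, and logarithms of $H$, $K$ and $1/\delta$.

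**Corollary 1.** If $d\ge2$ and $\sigma=K^{-1/(d+2)}$, then with probability at least $1-\delta$,
$$\mathcal R(K)\le\widetilde O\Big((H^3+HL_1)\,K^{\frac{d+1}{d+2}}\Big).$$

The agent does not need to know whether it is the rewards or the initial states that vary arbitrarily.

**Theorem 2.** Under Assumptions 1 and 2, one variant of Transport-Hedge has both of the following guarantees.

- Under Assumption 3, it satisfies Theorem 1.
- If the rewards are fixed and deterministic, and the initial states are any sequence chosen in advance, then with probability at least $1-2\delta$,
$$\mathcal R(K)\lesssim H^2\sqrt\Gamma K^{3/4}+H^{5/2}\sqrt{NK}+L_1HK\sigma .$$

In both cases the bound of Corollary 1 follows.

*Proof.* See Appendix D. ∎

**Comparison to the lower bound.** Our setting contains stochastic Lipschitz bandits. On an action space with packing numbers of order $s^{-d}$, every bandit algorithm has worst-case expected regret $\Omega(K^{(d+1)/(d+2)})$ (Bubeck et al., 2011). The exponent is therefore optimal. We do not claim that the powers of $H$ are optimal.

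**Comparison to other upper bounds.** The bound for Kernel-UCBVI is
$$\widetilde O\big(H^2\sqrt{NK}+L_1HK\sigma+H^3NN_{\mathcal X}\big),$$
where $N_{\mathcal X}$ is the $\sigma$-covering number of $\mathcal X$. It gives $\widetilde O((H^3+HL_1)K^{2d/(2d+1)})$. Corollary 1 keeps this prefactor, lowers the exponent and allows adversarial rewards. Relative to Q-learning, the exponent is the same and the gain is that the rewards may be adversarial.

**Dependence on the horizon.** If $\lambda_p\le1$, then $L_1\le\lambda_rH$ and all our bounds are polynomial in $H$. For expanding dynamics, $L_1$ is exponential in $H$, and some exponential dependence is unavoidable even with fixed rewards (Maran et al., 2024).

## 5. Improving the Rate in Low Dimension

For $d<2$, Theorem 1 gives only $K^{3/4}$. Tracking a new target for $n$ episodes costs about $\sqrt n$, however small $d$ is. Lazy-Transport-Hedge changes targets much less often, and cancels the resulting lag in expectation. In this section $\delta=1/K$, and $n\le K$ is a free parameter.

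**Two streams.** Group the episodes into consecutive pairs, called *rounds*. An unpaired last episode is played arbitrarily. In each round, a fresh fair coin assigns one episode to a *learning stream* and the other to a *correction stream*. Both policies are chosen before the coin is tossed.

A stream *tracks* $z=(z_h)_{h\in[H]}$ by starting a nested schedule on its own episodes. At the start of each interval $I$ of depth $h$, it calls Track with target $z_h$ and all $m(I)$ states. Data from the correction stream are used only for its own tracking.

**Optimistic targets.** Add a step $0$ that always visits a fixed $u_0\in\mathcal C$, with $P_0(\cdot|u)=\mu_1$, $c_0=c_1$ and $z_0=\delta_{u_0}$. For $0\le h<H$ and $v\in\mathcal C$, let $\mathsf n_h(v)$ count the learning episodes so far with $p_0(u_h)=v$. Let $\hat P_h^m(v)$ be the empirical law of the next states in the first $m$ of them.

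Following the Lipschitz interpolation of Domingues et al. (2021a), define
$$\overline P_hf(u)=\min\Big\{\sup f+2L\sigma,\ \min_{v,m}\Big[\hat P_h^m(v)f+5L\sigma+2\Gamma\sqrt{\iota/m}+c_h(u,v)\Big]\Big\},$$
where $m$ ranges over the powers of two with $1\le m\le\mathsf n_h(v)$. Let $\mathcal Z$ be the set of tuples $z$ of laws on $\mathcal C$ such that
$$z_{h+1}f\le z_h\overline P_hf\qquad\text{for all }0\le h<H\text{ and all state functions }f\in\mathcal F_{h+1}.$$
This set is convex and compact. It can only shrink, and only when a count reaches a power of two. If it becomes empty, we keep the last nonempty set.

Write $\phi(z)=(z_h\phi)_{h\in[H]}$. Let $z_{\mathcal Z}(w)$ be a measurable maximizer of $\langle w,\phi(z)\rangle$ over $\mathcal Z$, and let $\xi$ be a standard Gaussian vector.

**Algorithm 2 (Lazy-Transport-Hedge).** Set $M=\lceil\sqrt{K/n}\rceil$, $\alpha=1/(40M\sqrt{H\iota})$, $\eta=1/(\Gamma\sqrt{nK})$, $\theta=0$ and $G_h=0$. All nested schedules have root length $Mn$.

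A *window* consists of blocks $b=0,\dots,M-1$ of $n$ rounds each. It ends early after any round in which a count reaches a power of two. That round is *discarded* from the reward estimates. The variables $\theta$ and $G_h$ carry over between windows.

1. At the start of block $b$, let $\theta^b$ be the current $\theta$, and set
$$z^b=\mathbb E_\xi z_{\mathcal Z}(\theta^b+\xi),\qquad \omega_h^b\propto\exp(\eta G_h)\text{ on }\mathcal C.$$
Let $e_h^b$ be the unit vector along $(\omega_h^b-z_h^b)\phi$, or zero if that vector vanishes.
2. The learning stream tracks $z^0$ throughout the window.
3. For each window, the correction stream draws an independent $\tau$ uniformly from $[M]$. It tracks $z^0$ in blocks $b<\tau$, and $\tilde z^\tau$ from block $\tau$ on. Here
$$\tilde z^b=\frac{\mathbb E_\xi[\chi^b\,z_{\mathcal Z}(\theta^0+\xi)]}{\mathbb E_\xi\chi^b},\qquad \Lambda^b=\exp\Big(\langle\theta^b-\theta^0,\xi\rangle-\tfrac12\|\theta^b-\theta^0\|^2\Big),$$
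and $\chi^b$ is $1+2M(\Lambda^b-\Lambda^{b-1})$ clipped to $[0,2]$.
4. A *segment* is the intersection of a block with a run of the learning stream. In a segment with $\ell$ retained rounds, let $i(v)$ index the retained step-$h$ pair nearest to $v$, with random tie-breaking. At the end of block $b$, which has $\ell_b$ retained rounds, set
$$\hat r_h^b(v)=\sum_{\text{segments}}\ell\,\big[R_{i(v)}+c_h(v,u_{i(v)})\big],$$
$$G_h\leftarrow G_h+\hat r_h^b-3\Gamma\ell_b\langle e_h^b,\phi(\cdot)\rangle,\qquad\theta\leftarrow\theta+\frac{\alpha\ell_b}{n}\,(e_h^b)_{h\in[H]} .$$

**Theorem 3.** Under Assumptions 1–3, against any oblivious adversary, Lazy-Transport-Hedge satisfies
$$\mathbb E\mathcal R(K)\lesssim H^3L_1K\sigma+H^5\Gamma\sqrt{K\big(N+n+\sqrt{K/n}\big)}+\frac{H\Gamma'K}{n}.$$
If $1\le d\le2$, the choices $\sigma=K^{-1/(d+2)}$ and $n=\lceil\sigma^{-d}\rceil$ give
$$\mathbb E\mathcal R(K)\le\widetilde O\Big(H^5(H+L_1)K^{\frac{d+1}{d+2}}\Big).$$

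*Proof.* See Appendix E. ∎

We make no claim about the running time of this second algorithm.

## 6. Proof Sketch

### 6.1 Concentration

Track realizes a target up to the error in its state marginal, plus about $L\sigma+\Gamma/\sqrt m$. Each level of the nested schedule multiplies the sum of square roots of interval lengths by at most $1+1/H$. Together, these facts keep the errors from growing exponentially with $H$.

### 6.2 Optimism

By (2), $\hat g_h$ is an optimistic estimate of the Bellman residual $r_h^k+P_hV_{h+1}-V_h$, summed over the run. This holds on all of $\mathcal C$, even at pairs that the agent cannot reach. The average potential $V_1$ and the maxima of the $G_h$ therefore bound the optimal value from above.

### 6.3 Bounding the Regret

Exponential weights compares $\max G_h$ with the residual averaged over the target. Tracking replaces the target by the true state-action law, under which the potentials telescope. The total error is about $H^2(\sqrt{nK}+\Gamma K/\sqrt n)+LHK\sigma$.

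For Theorem 3, we have $\tilde z^b\approx z^0+2M(z^b-z^{b-1})$. The targets of the two streams thus average to $z^b$ in expectation, although each changes at most once within a window.

## 7. Conclusion

In Wasserstein-Lipschitz MDPs of any dimension $d\ge1$, adversarial rewards with bandit feedback have the same optimal regret exponent as fixed rewards. Three questions remain open:

- For $d<2$, our bound against adaptive adversaries, or with high probability, is only $K^{3/4}$.
- For $d<1$, Theorem 3 gives only $K^{2/3}$.
- The best power of $H$ is unknown.

## Appendix A. Preliminaries

We use three standard inequalities. For the first two, see Cesa-Bianchi and Lugosi (2006).

- **Hedge.** If $\omega^b\propto\exp(\eta\sum_{b'<b}g^{b'})$ on $N$ points, then
$$\max_u\sum_bg^b(u)-\sum_b\omega^bg^b\le\frac{\log N}\eta+\frac\eta2\sum_b\|g^b\|_\infty^2 .$$
- **Azuma.** If $|X_i|\le a_i$ for constants $a_i$, then with probability at least $1-e^{-\iota}$, every partial sum of $X_i-\mathbb E[X_i|\text{past}]$ is at most $(2\iota\sum_ia_i^2)^{1/2}$.
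- **Pinelis (1994).** A sum of $m$ Hilbert-valued martingale differences, each of norm at most $a$, has norm greater than $a\sqrt{2m\iota}$ with probability at most $2e^{-\iota}$.

**Lemma 2.** For every $h$:

(i) $W_h(\nu,\nu')\le2L\sigma+\Gamma\|\nu\phi-\nu'\phi\|$.

(ii) If $u_i$ has law $\nu_i$ given the past, then with probability at least $1-2e^{-\iota}$,
$$W_h\Big(\frac1m\sum_{i\le m}\delta_{u_i},\ \frac1m\sum_{i\le m}\nu_i\Big)\le2L\sigma+2\Gamma\sqrt{\iota/m}.$$
The same holds for sequences of states.

(iii) For any $u_1,\dots,u_\ell$, with the empty minimum equal to $H$,
$$\sum_{i\le\ell}\min_{i'<i}c_h(u_i,u_{i'})\le2L\sigma\ell+2\min(\Gamma',\Gamma\sqrt\ell).$$

*Proof.* (i) Shift $f\in\mathcal F_h$ so that it takes values in $[0,H]$, and write
$$f=(f-f\circ p_0)+\sum_{j<J}(f\circ p_j-f\circ p_{j+1})+f\circ p_J .$$
The first term is bounded by $L\sigma$. For $j\le J$, the term of index $j$ is a function of $p_j$ bounded by $\zeta_j$. Let $v_j$ be the difference of the laws of $p_j$ under $\nu$ and $\nu'$. Then
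$$\nu f-\nu'f\le2L\sigma+\sum_j\zeta_j\sqrt{N_j}\,\|v_j\|_2 .$$
Jensen's inequality with weights $\zeta_j\sqrt{N_j}/\Gamma$ gives the claim.

(ii) Apply (i) and Pinelis' inequality with $a=\sqrt2$. For states, attach a fixed action.

(iii) Let $j$ be the least index for which $p_j(u_i)=p_j(u_{i'})$ for some $i'<i$. The $i$-th term is then at most $2L\sigma+2\sum_{j'<j}\zeta_{j'}$. If there is no such index, the term is at most $\zeta_J$. So $\zeta_j$ is charged only when $p_j(u_i)$ is new, which happens at most $\min(N_j,\ell)\le\sqrt{N_j\ell}$ times. ∎

## Appendix B. Concentration

### B.1 Tracking

**Lemma 3.** If $\nu$ is fixed and $x_1,\dots,x_m$ are i.i.d. with law $\mu$, then with probability at least $1-3e^{-\iota}$ the output $\pi$ of Track satisfies
$$W_h(\mu\otimes\pi,\nu)\le W_h(\mu,\nu^{\mathcal X})+4L\sigma+5\Gamma\sqrt{\iota/(m\vee1)} .$$

*Proof.* The case $m=0$ follows from $\Gamma\ge H$. Otherwise, let $(y_i,a_i)=T_i(x_i)$, and let $f_i(x)$ be the maximum in (1). The function $f_i$ lies in $\mathcal F_h$ and depends only on $x_1,\dots,x_{i-1}$. On the support of $\nu$, it satisfies $f_i(y)\ge\frac\Gamma{\sqrt m}\langle S_{i-1},\phi(y,a)\rangle$.

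Since $\|S_i-S_{i-1}\|^2\le2$,
$$\frac\Gamma{2\sqrt m}\big(\|S_i\|^2-\|S_{i-1}\|^2\big)\le\nu^{\mathcal X}f_i-f_i(x_i)-c_h(x_i,y_i)+\frac\Gamma{\sqrt m}.$$
Sum over $i$ and use $\|S_m\|\le\|S_m\|^2/(2\sqrt m)+\sqrt m/2$. This gives
$$\Gamma\|S_m\|+\sum_ic_h(x_i,y_i)\le mW_h(\mu,\nu^{\mathcal X})+\sum_i\big(\mu f_i-f_i(x_i)\big)+\tfrac32\Gamma\sqrt m .$$
By Azuma, the sum on the right is at most $\Gamma\sqrt{m\iota}$.

Let $\hat q$ be the empirical law of the pairs $(x_i,a_i)$. Passing through the empirical law of the $(y_i,a_i)$, Lemma 2(i) gives
$$W_h(\hat q,\nu)\le2L\sigma+\frac1m\Big(\Gamma\|S_m\|+\sum_ic_h(x_i,y_i)\Big).$$
Finally, $\mu\otimes\pi$ is the average of the conditional laws of the $(x_i,a_i)$. Lemma 2(ii) bounds $W_h(\mu\otimes\pi,\hat q)$, and the triangle inequality concludes. ∎

**Lemma 4.** In a nested schedule, $\lfloor m(I)/2\rfloor\vee1\ge|I|/(4\kappa)$. For every prefix $Z$ of the root and every $h\le H$,
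$$\sum_{I\text{ of depth }h}\sqrt{|I\cap Z|}\le e\sqrt{(H+1)|Z|}.$$
If $Z$ is the whole root, the bound improves to $e\sqrt{|Z|}$.

*Proof.* The child $I$ of index $j$ of an interval of length $\ell$ has $|I|\le\ell\kappa^{-j}$ and $\lfloor m(I)/2\rfloor=\lfloor\ell\kappa^{-j-1}/2\rfloor$. The first claim follows from $\lfloor s\rfloor\vee1\ge s/2$.

The square roots of the children's lengths sum to at most $\sqrt\ell/(1-\kappa^{-1/2})=(1+1/H)\sqrt\ell$. Iterating this proves the bound for the whole root.

For a prefix, let $I_0\supset\dots\supset I_h$ be the intervals that contain its last element. Let $Z_i$ be the part of $I_{i-1}$ before $I_i$. The sets $Z_1,\dots,Z_h$ and $I_h\cap Z$ partition $Z$. Because $\kappa$ is an integer, the children of $I_{i-1}$ inside $Z_i$ are exactly the children that $Z_i$ would have as a root. So $Z_i$ contributes at most $e\sqrt{|Z_i|}$. Apply Cauchy–Schwarz to the $h+1$ parts. ∎

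Let $q_h$ denote the law of $u_h$ under the current policy. For Algorithm 1, Lemmas 2(ii), 3 and 4 show the following. For each interval $I$ of depth $h$, with probability at least $1-5e^{-\iota}$,
$$W_h(q_h,\nu_h)\le6L\sigma+14(H+1)\Gamma\sqrt{\iota/|I|}\qquad\text{throughout }I. \tag{3}$$

### B.2 The Residual Estimator

Let $V_h^k$ be the potentials in force in episode $k$, and define
$$g_h^k=r_h^k+P_hV_{h+1}^k-V_h^k .$$
Then $|g_h^k|\le H$. In a run of length $\ell$, we have $|\hat g_h|\le2H\iota\ell$.

**Lemma 5.** Condition on the history before a run of length $\ell$, and number its episodes $i=1,\dots,\ell$. For every $u\in\mathcal C$,
$$\mathbb E\Big[\sum_ig_h^i(u)-\hat g_h(u)\Big]\le\frac{6H\ell}K,\tag{4}$$
$$\mathbb E\Big[z_h\hat g_h-\sum_iq_hg_h^i\Big]\le4\ell W_h(q_h,\nu_h)+4L\sigma\ell+4\Gamma\sqrt\ell+\frac{6H\ell}K.\tag{5}$$

*Proof.* The pairs $u_i$ are i.i.d., so their ranking by distance to $v$ is a uniform permutation. The indicators $B_i(v)$ are its records. They are therefore independent, with means $1/(\ell-i+1)$.

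For $Y=\ell^{-1}\sum_iw_i^\circ(v)$, it follows that
$$\mathbb Ee^Y=\prod_{j=1}^\ell\Big(1+\frac{e^{j/\ell}-1}j\Big)\le e^{e-1}.$$
Using $s_+\le e^{s-1}$, we get
$$\mathbb E\sum_i\big(w_i^\circ(v)-w_i(v)\big)=\ell\,\mathbb E(Y-\iota)_+\le3\ell/K. \tag{6}$$
So we may replace $w$ by $w^\circ$ in $\hat g_h$, at a cost of $6H\ell/K$.

Let $Q^i=r_h^i+P_hV_{h+1}$, which lies in $\mathcal F_h$. It is chosen before episode $i$, so it is independent of $w_i^\circ(v)$. Given the earlier episodes, $Q^i$, the pairs $(u_j)_{j\ge i}$ and the labels, the mean of $R_i+V_{h+1}(x_i')$ is $Q^i(u_i)$. By symmetry,
$$\mathbb Ew_i^\circ(v)=1,\qquad\mathbb E\big[w_i^\circ(v)c_h(v,u_i)\big]=\Delta_i(v):=\mathbb E\min_{j\ge i}c_h(v,u_j).$$
Since $|Q^i(u_i)-Q^i(v)|\le c_h(v,u_i)$,
$$\mathbb EQ^i(v)\le\mathbb E\Big[w_i^\circ(v)\big(R_i+V_{h+1}(x_i')+c_h(v,u_i)\big)\Big]\le\mathbb EQ^i(v)+2\Delta_i(v).$$

By (2), $Q^i(x,a)-V_h(x)\ge Q^i(y,a)-V_h(y)$ on the support of $\gamma_h$. With the left inequality, this proves (4).

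The right inequality bounds the mean of the untruncated $z_h\hat g_h$ by $\sum_i\mathbb E\,\nu_h(g_h^i+2\Delta_i)$. Each integrand is a sum of four functions in $\mathcal F_h$. Replacing $\nu_h$ by $q_h$ therefore costs at most $4\ell W_h(q_h,\nu_h)$. Taking expectations in Lemma 2(iii) gives $\sum_iq_h\Delta_i\le2L\sigma\ell+2\Gamma\sqrt\ell$. This proves (5). ∎

## Appendix C. Optimism and Regret Bound

Set
$$\mathsf A=H\iota^{3/2}\sqrt{nK},\qquad\mathsf B=LHK\sigma+H^2\iota^{3/2}\Big(\sqrt{nK}+\frac{\Gamma K}{\sqrt n}\Big).$$
Let $t$ be the last episode of a run, and $G_h^t$ the value of $G_h$ after that run. Let $V^{*,t}$ be the optimal value for the average of the first $t$ reward functions. Define
$$\bar V_h^t=\frac1t\sum_{k\le t}V_h^k,\qquad U_t=\sum_{k\le t}\bar V_1^t(x_1^k)+\sum_h\max_{\mathcal C}G_h^t .$$
The union bounds in this appendix and the next have total failure probability at most $100HN^2Ke^{-\iota}\le\delta$.

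**Proposition 1 (Optimism).** For any initial states,
$$\sum_{k\le t}V_1^{*,t}(x_1^k)\le\sum_{k\le t}\bar V_1^t(x_1^k)+\sum_h\max_{u\in\mathcal C}\sum_{k\le t}g_h^k(u)+2LHK\sigma. \tag{7}$$
Under Assumption 3, with high probability, the right side is at most $U_t+O(\mathsf B)$ for all $t$.

*Proof.* Let $s_h=\sup_{u\in\mathcal U}t^{-1}\sum_{k\le t}g_h^k(u)$. Then
$$t^{-1}\sum_{k\le t}r_h^k+P_h\bar V_{h+1}^t\le\bar V_h^t+s_h .$$
Backward induction gives $V_1^{*,t}\le\bar V_1^t+\sum_hs_h$. Since $g_h^k(u)\le g_h^k(p_0(u))+2L\sigma$, inequality (7) follows.

The squared run lengths sum to at most $nK$. By (4) and Azuma over runs, $\sum_{k\le t}g_h^k(u)\le G_h^t(u)+O(\mathsf A)$ for all $h$, $u\in\mathcal C$ and $t$. ∎

**Proposition 2.** Under Assumption 3, with high probability, for all $t$,
$$U_t\le\sum_{k\le t}\mu_1V_1^{k,\pi_k}+O(\mathsf B).$$

*Proof.* Apply the Hedge bound to the blocks, with the last one cut at $t$. It gives
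$$\max_{\mathcal C}G_h^t\le\sum_{\text{runs}}z_h\hat g_h+O(\mathsf A).$$
There are at most $2K/n$ blocks. By Lemma 4, the sum of $\sqrt{|I|}$ over all intervals of one depth is at most $6K/\sqrt n$. So (3), (5) and Azuma give
$$\sum_{\text{runs}}z_h\hat g_h\le\sum_{k\le t}q_h^kg_h^k+O\Big(\mathsf A+LK\sigma+H\Gamma K\sqrt{\iota/n}\Big).$$

Since $\bar V_1^t\in\mathcal F_1$, Lemma 2(ii) gives
$$\sum_{k\le t}\bar V_1^t(x_1^k)\le\sum_{k\le t}\mu_1V_1^k+2LK\sigma+2\Gamma\sqrt{K\iota}.$$
Finally, the potentials telescope in each episode:
$$\mu_1V_1^k+\sum_hq_h^kg_h^k=\sum_hq_h^kr_h^k=\mu_1V_1^{k,\pi_k}.$$
Adding these bounds proves the claim. ∎

**Proof of Theorem 1.** If $\Gamma\sqrt K>K$, the stated bound exceeds $HK$. Otherwise $\Gamma\sqrt K\le n\le2\Gamma\sqrt K$, so $\mathsf B$ has the stated order. Combine the two propositions at $t=K$. By Azuma, replacing $\mu_1V_1^{k,\pi_k}$ by $V_1^{k,\pi_k}(x_1^k)$ costs $O(H\sqrt{K\iota})$ in total. ∎

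**Proof of Corollary 1.** The scales with $\sigma_j>1$ have $N_j\le C_0$, and $\sum_j\zeta_j\le5H$. There are at most $1+\log_2(1/\sigma)$ other scales. Hence, for $\sigma\le1$,
$$\Gamma=\widetilde O\big(H+L\max(1,\sigma^{1-d/2})\big),\qquad\Gamma'=\widetilde O\big(H+L\max(1,\sigma^{1-d})\big). \tag{8}$$
For $d\ge2$, Theorem 1 gives $\widetilde O\big((H^2\sqrt{H+L}+HL)K^{(d+1)/(d+2)}\big)$. To conclude, use $H^2\sqrt L\le H^3+HL$. ∎

## Appendix D. Arbitrary Initial States

We use the main theorem of Song and Sun (2019). It assumes fixed deterministic rewards, arbitrary initial states, and optimal $Q$-functions that are $1$-Lipschitz for a metric with an $\epsilon$-net of size $N$, where $\epsilon<1$. Their algorithm NbQl then has regret
$$O\big(\sqrt{H^5NK\log(NHK/\delta)}+\epsilon HK\big)$$
with probability at least $1-\delta$. We apply it with the metric $c_1$ and $\epsilon=L\sigma$.

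**Proof of Theorem 2.** We may assume $L\sigma<1$ and $\Gamma\sqrt K\le K$, since otherwise the bounds are trivial. In a run of length $\ell$, let
$$\bar w_h(y,a)=\sum_x\gamma_h(x|y,a)\sum_iw_i(x,a)\in[0,\iota\ell].$$
Define the observable quantity
$$\Xi_h^t=\max_{(y,a)\in\mathcal C,\ (x',a')\in\mathcal C,\ s\in\{0,1\}}\ \sum_{\text{runs up to }t}\big(\ell-\bar w_h(y,a)\big)\big(s+V_{h+1}(x')-V_h(y)\big).$$
The variant runs Algorithm 1. After each run, it tests whether
$$U_t+\sum_h\Xi_h^t\le\sum_{k\le t}\sum_hR_h^k+C_*\mathsf B,$$
where $C_*$ is a large enough absolute constant. At the first failure, it switches permanently to a fresh copy of NbQl.

*Under Assumption 3.* By (6) and Azuma, $\Xi_h^t=O(\mathsf A)$ for all $h$ and $t$. Proposition 2 and Azuma then show that the test never fails, so Theorem 1 applies.

*With fixed rewards and arbitrary initial states.* Given the past, the episodes of a run are independent and share one residual $g_h$. Condition also on the step-$h$ pairs and the labels. Lemma 1 and (2) show that $\hat g_h(u)$ has conditional mean at least $\bar w_h(u)g_h(u)$. By Azuma,
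$$\sum_{\text{runs}}\bar w_h(u)g_h(u)\le G_h^t(u)+O(\mathsf A).$$

For $u=(y,a)$, the residual $g_h(u)$ is the average of $s+V_{h+1}(x')-V_h(y)$ under a law of $(s,x')$ that does not depend on the run. Rounding $x'$ to the cover gives
$$\sum_{\text{runs}}\big(\ell-\bar w_h(u)\big)g_h(u)\le\Xi_h^t+\iota LK\sigma .$$
Insert both bounds into (7), and compare realized rewards with values by Azuma. The regret up to the last passed test is $O(\iota\mathsf B)$. The following run costs at most $Hn\le\mathsf B$. The bound for NbQl covers the remaining episodes. ∎

## Appendix E. Regret Bound in Low Dimension

Let $r^{(t)}=(r^{2t-1}+r^{2t})/2$. Because of the coin, this is the mean reward function of each stream in round $t$. Write $\langle z,r\rangle=\sum_hz_hr_h$. Sums over $b$ run over the blocks of all windows, and $z^0$ refers to the current window.

The number of windows is at most
$$1+\frac K{Mn}+HN(1+\log_2K)\lesssim\bar m:=HN+\sqrt{K/n}.$$
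Set $\mathsf E=LK\sigma+H^{3/2}\Gamma\sqrt{\bar mK}$.

### E.1 Good Event

Let $\mathcal G$ be the event that every call to Track satisfies Lemma 3, and that
$$|\hat P_h^m(v)f-P_hf(v)|\le3L\sigma+2\Gamma\sqrt{\iota/m}$$
for all available $h,v,m$ and all state functions $f\in\mathcal F_{h+1}$. The display follows from Lemmas 1 and 2(ii), applied to successive visits to a cell. Sequences that stop early can be completed with fictitious samples. A union bound gives $\mathbb P(\mathcal G^c)\le1/K$. In the expectations below, $\mathcal G^c$ contributes at most $O(H\Gamma)$, which we absorb.

On $\mathcal G$, at all times,
$$2L\sigma\le\overline P_hf(u)-P_hf(u)\le\beta_h(u):=10L\sigma+6\Gamma\sqrt{\frac\iota{\mathsf n_h(p_0(u))\vee1}}. \tag{9}$$
The lower bound follows from Lemma 1. For the upper bound, take $v=p_0(u)$ and the largest available $m$. If the count is zero, use the term $\sup f+2L\sigma$.

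Fix a comparator policy, and let $z_h^*$ be the law of $p_0(u_h)$ under it. Rounding at two consecutive steps gives $z_{h+1}^*f\le z_h^*P_hf+2L\sigma$. By (9), $z^*\in\mathcal Z$ at all times on $\mathcal G$.

### E.2 Extrapolation and Tracking

**Lemma 6.** For $b\ge1$, we have $\tilde z^b\in\mathcal Z$ and $\tilde z^b\le3z^0$. Moreover, for every $h$,
$$\big\|\tilde z_h^b-z_h^0-2M(z_h^b-z_h^{b-1})\big\|_1\le2/K .$$

*Proof.* By a Gaussian change of measure, $z^b=\mathbb E_\xi[\Lambda^bz_{\mathcal Z}(\theta^0+\xi)]$. Each increment of $\theta$ has norm at most $1/(40M\sqrt\iota)$.

With probability at least $1-4e^{-\iota}$ over $\xi$, its components along $\theta^{b-1}-\theta^0$ and $\theta^b-\theta^{b-1}$ are both at most $\sqrt{2\iota}$ in absolute value. On this event,
$$|\log\Lambda^{b-1}|\le\frac1{20},\qquad|\log\Lambda^b-\log\Lambda^{b-1}|\le\frac1{20M}.$$
Hence $2M|\Lambda^b-\Lambda^{b-1}|\le1/8$, and no clipping occurs. It follows that $\mathbb E_\xi\chi^b\ge2/3$, so $\tilde z^b\le3z^0$. Membership in $\mathcal Z$ follows from convexity.

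The $L^2$ norm of $2M(\Lambda^b-\Lambda^{b-1})$ is at most $5M$. By Cauchy–Schwarz, clipping changes the weight by at most $10Me^{-\iota/2}\le1/K$ in $L^1$. The unclipped weight has mean one, so normalization adds at most another $1/K$. ∎

Let $z'^{\,t}$ be the target of the correction stream in a round $t$ of block $b$. The entire history of the learning stream, including the coins, is independent of the draws $\tau$. Averaging over $\tau$ and telescoping in Lemma 6 gives
$$\mathbb E\big[z'^{\,t}\mid\text{learning stream}\big]=z^0+\frac1M\sum_{s=1}^b(\tilde z^s-z^0)=2z^b-z^0+\varepsilon,\qquad\|\varepsilon_h\|_1\le\frac2K. \tag{10}$$
The left side is at most $3z^0$. Therefore, for $f\ge0$,
$$z_h^bf\le2z_h^0f+\|f\|_\infty/K. \tag{11}$$

Let $q^t$ and $q'^{\,t}$ be the state-action laws of the learning and correction streams in round $t$. Define
$$D_h^t=W_h(q_h^t,z_h^0),\qquad D_h'^{\,t}=W_h(q_h'^{\,t},z_h'^{\,t}),$$
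with both equal to zero at $h=0$.

**Lemma 7.** For every $h$, $\ \mathbb E\sum_tD_h^t\lesssim H\mathsf E$ and $\mathbb E\sum_tD_h'^{\,t}\lesssim H^2\mathsf E$.

*Proof.* Work on $\mathcal G$ and drop the index $t$. Let $\epsilon_h$ and $\epsilon_h'$ be the additive errors in Lemma 3 for the two streams. For a state function $f\in\mathcal F_{h+1}$, the function $\overline P_hf$ is $1$-Lipschitz for $c_h$. By (9),
$$z_{h+1}^0f-q_hP_hf\le z_h^0\overline P_hf-q_hP_hf\le D_h+q_h\beta_h .$$
For the correction stream, $z'\le3z^0$ and $\overline P_hf\ge P_hf$ give
$$z_{h+1}'f-q_h'P_hf\le D_h'+3z_h^0(\overline P_hf-P_hf)\le D_h'+6D_h+3q_h\beta_h .$$
Take suprema over $f$ and apply Lemma 3:
$$D_{h+1}\le D_h+q_h\beta_h+\epsilon_{h+1},\qquad D_{h+1}'\le D_h'+6D_h+3q_h\beta_h+\epsilon_{h+1}' .$$

Counting visits to each cell gives
$$\mathbb E\sum_tq_h^t\beta_h^t=\mathbb E\sum_t\beta_h^t(u_h^t)\lesssim LK\sigma+\Gamma\sqrt{NK}\le\mathsf E .$$
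By Lemma 4, over the first $\ell$ rounds of a schedule, the errors at one step sum to $\lesssim L\sigma\ell+H^{3/2}\Gamma\sqrt\ell$. Each window starts at most three schedules. By Cauchy–Schwarz, $\sum_t(\epsilon_h^t+\epsilon_h'^{\,t})\lesssim\mathsf E$. Summing the two recursions proves the lemma. ∎

### E.3 Reward Estimates

Let $r^{[b]}$ be the sum of $r^{(t)}$ over the retained rounds of block $b$. Define
$$\Delta_h^b(v)=\sum_{\text{segments of }b}\ell\,c_h(v,u_{i(v)}).$$

**Lemma 8.** Given the history before block $b$, pointwise on $\mathcal C$,
$$\mathbb Er_h^{[b]}\le\mathbb E\hat r_h^b\le\mathbb E\big[r_h^{[b]}+2\Delta_h^b\big].$$
Moreover, $\mathbb E\sum_bz_h^b\Delta_h^b\lesssim H\mathsf E+\Gamma'K/n$.

*Proof.* Within a segment, the trajectories are the start of an i.i.d. sequence. The event that exactly $\ell$ rounds are retained depends on the first $\ell$ trajectories only through their total cell counts. Given this event, those trajectories are exchangeable, so $i(v)$ is uniform among them. Given the trajectories, $R_i$ has mean $r_h^{(i)}(u_i)$. The first claim follows because $r_h^{(i)}\in\mathcal F_h$.

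For the second claim, use (11) and then replace $z_h^0$ by $q_h^t$. By Lemma 7, this costs $\lesssim H\mathsf E$. It remains to bound the sum over segments of $\ell\int c_h(v,u_{i(v)})\,q_h(dv)$.

Suppose a segment has $\ell'\ge\ell$ played rounds. Its term is at most
$$\sum_{i\le\ell'}\int\min_{i'<i}c_h(v,u_{i'})\,q_h(dv).$$
Whether round $i$ is played is known before that round. In expectation, we may therefore replace the integral by its value at $v=u_i$. Lemma 2(iii) bounds the result by $2L\sigma\ell'+2\min(\Gamma',\Gamma\sqrt{\ell'})$.

At most $K/n$ segments are complete blocks, and for these we use $\Gamma'$. Every other segment is the first or last of its run. For these, Lemma 4 gives $\sum\Gamma\sqrt{\ell'}\lesssim\Gamma\sqrt{H\bar mK}$. ∎

### E.4 Proof of Theorem 3

Let $F_{\mathcal Z}(\theta)=\mathbb E_\xi\max_{z\in\mathcal Z}\langle\theta+\xi,\phi(z)\rangle$. It has three immediate properties:

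- $F_{\mathcal Z}(0)\le H\sqrt{2\log N}$.
- It cannot increase when $\mathcal Z$ shrinks.
- On $\mathcal G$, $F_{\mathcal Z}(\theta)\ge\langle\theta,\phi(z^*)\rangle$.

Two standard Gaussian densities centered at $\theta$ and $\theta'$ are within $\|\theta-\theta'\|$ in $L^1$, and $\|\phi(z)\|\le\sqrt H$. Hence
$$F_{\mathcal Z}(\theta')-F_{\mathcal Z}(\theta^b)\le\big\langle\theta'-\theta^b,\ \mathbb E_\xi\phi(z_{\mathcal Z}(\theta'+\xi))\big\rangle\le\langle\theta'-\theta^b,\phi(z^b)\rangle+\sqrt H\,\|\theta'-\theta^b\|^2 .$$
Sum over all updates of $\theta$, using $\sum_b\ell_b^2\le nK$. On $\mathcal G$,
$$\sum_b\ell_b\langle e^b,\phi(z^*)-\phi(z^b)\rangle\le\frac n\alpha H\sqrt{2\iota}+H^{3/2}\alpha K\lesssim H^{3/2}\sqrt{nK}.$$

The increments of $G_h$ are bounded by $5\Gamma\ell_b$, so the Hedge regret of $\omega_h$ is $\lesssim\Gamma\sqrt{nK}$. Add these $H$ bounds to $3\Gamma$ times the last display. By the definition of $e_h^b$,
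$$\sum_b\langle z^*-\omega^b,\hat r^b\rangle+3\Gamma\sum_{b,h}\ell_b\big\|(\omega_h^b-z_h^b)\phi\big\|\lesssim H^{3/2}\Gamma\sqrt{nK}. \tag{12}$$

The function $r_h^{[b]}+2\Delta_h^b$ is $3\ell_b$-Lipschitz for $c_h$. Lemma 2(i) gives
$$(\omega_h^b-z_h^b)\big(r_h^{[b]}+2\Delta_h^b\big)\le6L\sigma\ell_b+3\Gamma\ell_b\big\|(\omega_h^b-z_h^b)\phi\big\| .$$
Combine this with (12) and Lemma 8. The norms cancel, leaving
$$\mathbb E\sum_b\langle z^*-z^b,r^{[b]}\rangle\lesssim H^{3/2}\Gamma\sqrt{nK}+H^2\mathsf E+\frac{H\Gamma'K}n. \tag{13}$$

The comparator's total value is at most $2\sum_t\langle z^*,r^{(t)}\rangle+LHK\sigma+H$. Discarded rounds contribute $\lesssim H\min(\bar m,K)\le\mathsf E$ to this sum.

By Lemma 7 and (10), the agent's expected total reward satisfies
$$2\,\mathbb E\sum_b\langle z^b,r^{[b]}\rangle-\mathbb E\sum_t\langle q^t+q'^{\,t},r^{(t)}\rangle\lesssim H^3\mathsf E .$$
Together with (13), this gives
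$$\mathbb E\mathcal R(K)\lesssim H^3\mathsf E+H^{3/2}\Gamma\sqrt{nK}+\frac{H\Gamma'K}n,$$
which implies the first bound of the theorem.

Finally, let $1\le d\le2$, $\sigma=K^{-1/(d+2)}$ and $n=\lceil\sigma^{-d}\rceil$. Then $\sqrt{K/n}\le\sigma^{-1}\le\sigma^{-d}$ and $\sqrt{K\sigma^{-d}}=K\sigma$. By (8), $\Gamma=\widetilde O(H+L)$ and $\Gamma'/n=\widetilde O((H+L)\sigma)$. Every term is therefore $\widetilde O\big(H^5(H+L)K\sigma\big)$, and $K\sigma=K^{(d+1)/(d+2)}$. ∎
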